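# Correct Equilibria and Five More Variables Suffice for Exact Uniform Global Computation over Networks of Known Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents must compute continuous functions of private data, starting from arbitrary states. We characterize, up to an additive constant, how many variables per agent this requires. The update laws are continuous and time-invariant, the variables are bounded, and the network is fixed and strongly connected, with a known number $N$ of labelled agents. A necessary condition is that some law with that many variables have only correct equilibria. We prove a converse: any such law, however unstable, can be turned into one with five more variables per agent whose estimates are exact after a fixed number of steps. The new law has a globally uniformly asymptotically stable compact set. We also bound from below the size of laws with correct equilibria. On a path, computing the smallest distance between two of the agents' numbers takes $\Theta(N)$ variables per agent, and for a periodically excited law the number of variables times the period must be $\Omega(N)$. With a long enough period, three variables suffice for every continuous function.

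## 1. Introduction

### 1.1. Problem Description, Objectives and Context

Each of $N$ agents holds a private datum $M_i$ and reads the variables of its neighbors. Agent $i$ must obtain a quantity $\varphi_i(M)$ that depends on all the data $M=(M_1,\dots,M_N)$. The basic case is *minimum sharing*, where $\varphi_i(M)=\min_jM_j$.

Bin and Parisini [1] argue that an algorithm meant to run under changing conditions should converge from every initial state, uniformly and stably. It should also be *scalable*: the number of variables per agent should not grow with the network. They obtain these properties for the minimum, approximately and with one bounded variable per agent, by injecting excitation signals into a projected consensus protocol. Periodic signals leave a residual error. Vanishing signals remove the error but destroy uniformity.

They read this as evidence of a compromise among complexity, uniformity and exactness. They also locate the difficulty in the equilibria: without excitation, the network can rest at a wrong value [1, Remark 3]. This raises two questions about general targets $\varphi$.

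1. Are wrong equilibria the only obstacle to exact, global and uniform convergence with few variables, or does stabilization have a cost of its own?
2. Are there problems for which no fixed number of variables removes the obstacle?

We answer both for continuous laws with bounded variables, on fixed strongly connected networks of known size. Stabilization costs at most five variables per agent. Removing the wrong equilibria can cost a number proportional to $N$.

### 1.2. Motivating Applications

#### 1.2.1. Common Set-Points and Network Games

In the traffic application of [1], vehicles choose a common speed that maximizes a sum of increasing utilities under private upper bounds. If the utilities include fuel costs, they are no longer increasing. If each vehicle optimizes its own utility, the problem becomes a game. In both cases the optimality conditions are easy to write as local equations. The hard part is to make an iteration converge without concavity or monotonicity.

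#### 1.2.2. Separation and Dispersion

The quantity $\min_{i\ne j}|M_i-M_j|$ measures how well the agents' positions, frequencies or identifiers are separated. When the data are headings or clock phases, their dispersion is the value of a least-squares problem on the circle. Both are minima built from one number per agent, but we show that they behave very differently from the plain minimum.

### 1.3. Related Works and State of the Art

For the minimum or maximum, [2] gives an approximate scalar protocol and an exact protocol whose memory grows with a bound on the diameter. Algorithms with discrete logic track maxima [3] and elect leaders without knowledge of the network [4].

General results are available in the theory of self-stabilization. They include universal algorithms for anonymous networks [5], compilers that repeatedly execute a terminating program [6], and the correspondence between local certificates and silent algorithms [7]. Our main result is closest in spirit to [6, 7], and we borrow repeated execution from [6]. Those constructions use discrete counters and resets. A continuous time-invariant law on a cube cannot contain a counter that always runs, because Brouwer's theorem gives a state at which everything stops. This restriction changes the answer (Section 5.2).

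The dimension of decentralized equilibrium equations is the subject of message-space theory [8]. Abelson [9] bounds the number of reals exchanged by smooth terminating protocols. Our lower bound uses the cut-and-paste argument of this literature, with a Borsuk–Ulam argument in place of its regularity assumptions. For particular classes of adjustment processes, convergence is known to need more information than the equilibrium equations contain [10, 11], or to be impossible [12]. We know of no earlier result that bounds the additional memory by a constant for general continuous laws.

The gap we find between time-invariant and periodic laws parallels the one in feedback stabilization [13, 14]. We also use Kolmogorov's superposition theorem [15], which has been applied to computation in sensor networks in [16].

### 1.4. Contributions & Organization of the Paper

In the setting above, let $\kappa$ be the least number of variables per agent of a law whose equilibria are all correct. We prove the following.

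- **(a)** The least number of variables of a globally convergent time-invariant law lies between $\kappa$ and $\kappa+5$. The upper bound is attained with exactness in fixed time and with uniform asymptotic stability of a compact set.
- **(b)** A convergent law with $m$ variables and period $P$ has $mP\ge\kappa$. For the two problems of Section 1.2.2 on a path with an even number of agents, $\kappa=\Theta(N)$.
- **(c)** With a period polynomial in $N$ and in the dimension of the data, three variables suffice for every continuous target.

These are results on memory and communication. Our laws use $N$ and the agents' labels, so they lack the independent tuning achieved in [1]. The local maps are only required to be continuous.

Section 2 fixes the notation, and Section 3 formulates the problem and gives the update laws. The main theorem is stated in Section 4, applied in Section 5, and proved in Section 7, after the concluding remarks. The lemmas are proved in the appendices.

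## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the maximum norm and $\operatorname{dist}$ for the associated distance. The Euclidean norm is $\|\cdot\|$, and $\mathbb S^{d-1}$ is the Euclidean unit sphere of $\mathbb R^d$. The projection onto an interval or box $J$ is $\Pi_J$. Time is written as a superscript, $x^+$ is the next value of $x$, and $0\in\mathbb N$.

### 2.2. Communication Networks

The set of agents is $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Agent $i$ reads the agents in its *neighborhood* $[i]\subset\mathcal N$, and $i\in[i]$. Links may be directed. For $I\subset\mathcal N$, put $[I]=\bigcup_{i\in I}[i]$, and let $[i]^k$ be the $k$-th iterate of this operation on $\{i\}$.

A *cut* is a partition $\mathcal N=\mathcal L\cup\mathcal R$ into two non-empty sets. Its *boundary*
$$\partial=([\mathcal L]\setminus\mathcal L)\cup([\mathcal R]\setminus\mathcal R)$$
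consists of the agents that are read from the other side.

### 2.3. Stability and Convergence Notions

Consider $x^+=F(x)$ on a compact set $X$, and let $\mathcal A\subset X$ be non-empty and compact.

- $\mathcal A$ is *stable* if, for every $\delta>0$, solutions starting close enough to $\mathcal A$ stay within $\delta$ of it.
- $\mathcal A$ is *globally uniformly attractive* if, for every $\delta>0$, there is $t_\delta$ such that all solutions are within $\delta$ of $\mathcal A$ from $t_\delta$ steps after their start onward.

A set with both properties is *globally uniformly asymptotically stable*.

## 3. Distributed Computation from Arbitrary States

### 3.1. Problem Formulation

The data are $M_i\in[0,1]^p$, with $p\ge1$. The target is a map $\varphi:[0,1]^{pN}\to[0,1]^N$. We fix a tolerance $\varepsilon\ge0$, where $\varepsilon=0$ means exact computation, and put
$$I_i(M)=[\varphi_i(M)-\varepsilon,\ \varphi_i(M)+\varepsilon].$$

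**Definition 1.** A *law of order $m$* is a system
$$x_i^{t+1}=f_i\big(t,(x_j^t)_{j\in[i]},M_i\big),\qquad x_i\in[0,1]^m,\quad i\in\mathcal N,$$
in which each $f_i(t,\cdot)$ is continuous. The first component of $x_i$ is the *estimate* $y_i$. The law is *$P$-periodic* if the maps $f_i$ have period $P$ in $t$, and *time-invariant* if $P=1$.

Any bounded box can be rescaled to $[0,1]^m$. Initial states outside the box are handled by composing $f_i$ with the projection onto it.

**Definition 2.** A law is *$\varepsilon$-convergent* if $\operatorname{dist}(y_i^t,I_i(M))\to0$ for all $i$, all $M$ and all solutions.

**Definition 3.** A time-invariant law is *$\varepsilon$-sound* if, for every $M$, each of its equilibria satisfies $y_i\in I_i(M)$ for all $i$. The least order of an $\varepsilon$-sound law is denoted by $\kappa_\varepsilon$.

Soundness is a static property. The equilibria may all be unstable, and the other solutions are unconstrained.

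**Problem 1.** Find the least order $m_\varepsilon$ of a time-invariant $\varepsilon$-convergent law. Determine how much it increases if uniformity and stability are also required.

### 3.2. Standing Assumptions

**Assumption 1 (Connectedness).** The network is strongly connected, that is, $[i]^{N-1}=\mathcal N$ for all $i$.

**Assumption 2 (Continuity).** The target $\varphi$ is continuous.

These assumptions give
$$\kappa_\varepsilon\le pN+1. \tag{1}$$
Indeed, every agent can keep a copy of each datum, relayed along a tree rooted at its owner, and evaluate $\varphi_i$ on the copies.

### 3.3. The Update Laws

Let $z^+=g(z,M)$ be an $\varepsilon$-sound law of order $\kappa$, with estimates $z_{i1}$. We use $g$ to drive a clock that can stop only at an equilibrium of $g$. While the clock runs, the agents execute a finite program that computes $\varphi$. Where it stops, soundness supplies the answer. The difficulty is to join these two regimes continuously, with a time bound that does not deteriorate near the equilibria.

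We need two ingredients, proved in Appendices A and B. The first is a Lipschitz residual for the equation $g(z,M)=z$.

**Lemma 1.** There are maps $e_i\big((z_j)_{j\in[i]},M_i\big)\in\mathbb R^\kappa$, and a continuous non-decreasing $\omega:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $\omega(0)=0$, such that $e=(e_i)_{i\in\mathcal N}$ satisfies:

- **(a)** $e$ is $1$-Lipschitz, and $e(z,M)=0$ if and only if $g(z,M)=z$;
- **(b)** $-z_{i\ell}\le e_{i\ell}\le1-z_{i\ell}$ for every component $(i,\ell)$;
- **(c)** if $|e(z,M)|\le17v$, then $\operatorname{dist}(z_{i1},I_i(M))\le\omega(v)$ for all $i$.

The second is a program with two variables per agent, which needs an initialization and a common step counter. Let
$$T=(2pN+1)(N^2+1)+2.$$

**Lemma 2.** There are continuous maps $A_i^n:([0,1]^2)^{[i]}\times[0,1]^p\to[0,1]^2$, for $1\le n\le T-1$, such that the recursion
$$u_i(0)=0,\qquad u_i(n)=A_i^n\big((u_j(n-1))_{j\in[i]},M_i\big) \tag{2}$$
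ends with the second component of $u_i(T-1)$ equal to $\varphi_i(M)$.

We set $A_i^0=0$ and fix the constants
$$L=N+10T,\qquad W=2^{15}\kappa NL,\qquad \gamma=\frac1{128W},\qquad\lambda=2^{-1/W}.$$
Agent $i$ stores the $\kappa+5$ variables
$$(y_i,z_i,v_i,\rho_i,w_i)\in[0,1]\times[0,1]^\kappa\times[0,1]\times[0,1]\times[0,1]^2.$$

**Excitation and clock.** For real $\zeta$ and $\nu$, define
$$\beta(\zeta,\nu)=\sup_{j\in\mathbb N}\Big[\min\{|\nu|,2^{-j}\}-32W\operatorname{dist}\big(\zeta,2^{-j-8}\mathbb Z\big)\Big].$$
This function is Lipschitz, being a supremum of uniformly Lipschitz functions. The bracket tends to zero as $j\to\infty$, so $0\le\beta(\zeta,\nu)\le|\nu|$. It produces a short pulse when $\zeta$ crosses a grid whose mesh is proportional to $|\nu|$. The first update laws are
$$z_i^+=z_i+\gamma e_i,\qquad v_i^+=\max\Big\{h_i,\ \lambda\max_{j\in[i]}v_j\Big\},\qquad h_i:=\max_\ell\beta(z_{i\ell},e_{i\ell}). \tag{3}$$
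The law for $v_i$ is a multiplicative version of the approximate protocol in [2]. Between pulses, $v_i$ decays geometrically, so its logarithm counts the steps. For $v\in(0,1]$, let
$$\tau(v)=\Big(1+\frac1{8T}\Big)W\log_2\frac1v,\qquad n(v)=\lfloor\tau(v)\rfloor\bmod T,\qquad\mu(v)=v\operatorname{dist}(\tau(v),\mathbb Z),$$
and set $n(0)=\mu(0)=0$. Then $\mu$ is continuous on $[0,1]$, and the step number $n(v)$ is locally constant wherever $\mu(v)>0$.

**Execution of the program.** The variable $\rho_i$ is a confidence weight, and $w_i$ stores the program state multiplied by $\rho_i$. Write
$$n_i=n(v_i),\qquad n_i^+=n(v_i^+),\qquad\sigma_i=\min\{\rho_i,\mu(v_i)\}.$$
Let $\hat u_i=\Pi_{[0,1]^2}(w_i/\rho_i)$ if $\rho_i>0$, and $\hat u_i=0$ otherwise. Then
$$\rho_i^+=\begin{cases}\mu(v_i^+)&\text{if }n_i^+=0,\\ \min\big\{\mu(v_i^+),\ \min_{j\in[i]}\sigma_j\big\}&\text{if }n_i^+\ge1\text{ and }n_j=n_i^+-1\text{ for all }j\in[i],\\ 0&\text{otherwise,}\end{cases} \tag{4}$$
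$$w_i^+=\rho_i^+\,A_i^{n_i^+}\big((\hat u_j)_{j\in[i]},M_i\big). \tag{5}$$

**Estimate.** Let $J_i=[z_{i1}-\omega(v_i),\,z_{i1}+\omega(v_i)]$ and $\tilde y_i=\Pi_{J_i}(y_i)$. Let $\Delta_i=2\omega(4\sigma_i)$ if $n_i=T-1$, and $\Delta_i=0$ otherwise. The last update law is
$$y_i^+=\Pi_{[\tilde y_i-\Delta_i,\ \tilde y_i+\Delta_i]}(\hat u_{i2}). \tag{6}$$
Thus the estimate is first projected onto the interval supplied by $g$. It then moves by at most $\Delta_i$ toward the output of the program.

### 3.4. Excitation Properties

In [1], the signals $h_i$ are external and their excitation is an assumption. Here they are generated by the state, and their excitation has to be proved. Put $V^t=\max_iv_i^t$ and $H^t=\max_ih_i^t$, so that
$$V^{t+1}=\max\{H^t,\lambda V^t\}.$$

**Definition 4.** Step $t$ is *quiet* if $H^t\le\lambda V^t$.

The next lemma is proved in Appendix C.

**Lemma 3.** For every $M$, every solution of (3) starting at $t_0$, and every $t\ge t_0$:

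- **(a)** $|e(z^{t+2W},M)|\le17\,v_i^{t+2W}$ for all $i$;
- **(b)** the set $\{t,\dots,t+2W\}$ contains $L$ consecutive quiet steps.

The length of the window does not depend on the size of the residual. This is the source of uniformity.

## 4. Convergence Results

### 4.1. Main Result

**Theorem 1.** Under Assumptions 1 and 2, the following claims hold for every $\varepsilon\ge0$ and for laws in the sense of Definition 1.

1. Every $P$-periodic $\varepsilon$-convergent law of order $m$ satisfies $mP\ge\kappa_\varepsilon$.

2. Let $g$ be any $\varepsilon$-sound law of order $\kappa$. Then (3)–(6) is a time-invariant law of order $\kappa+5$. For every $M$, each of its solutions starting at $t_0$ satisfies
$$|y_i^t-\varphi_i(M)|\le\varepsilon\qquad\forall i\in\mathcal N,\ \forall t\ge t_0+t^\star,$$
where $t^\star=4W=O(\kappa pN^4)$.

3. For every $M$, the law (3)–(6) has a compact globally uniformly asymptotically stable set on which $y_i\in I_i(M)$ for all $i$.

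4. Consider a cut with boundary $\partial$. Let $M_{\mathcal L}(\theta)$ and $M_{\mathcal R}(\theta)$ be data for its two sides, depending continuously on $\theta\in\mathbb S^{d-1}$. Write $\varphi_i[\theta,\theta']=\varphi_i(M_{\mathcal L}(\theta),M_{\mathcal R}(\theta'))$. If
$$\max_{i\in\mathcal L}\ \max_{s\in\{-1,1\}}\big|\varphi_i[s\theta,\theta]-\varphi_i[s\theta,-\theta]\big|>2\varepsilon\qquad\forall\theta\in\mathbb S^{d-1}, \tag{7}$$
then $\kappa_\varepsilon\ge d/\operatorname{card}\partial$.

5. There is a $T$-periodic law of order $3$ whose solutions satisfy $y_i^t=\varphi_i(M)$ for all $i$, all $M$ and all $t\ge t_0+2T$.

The proof is given in Section 7.

### 4.2. Remarks on the Result

Claims 1–3 answer Problem 1 up to an additive constant.

**Corollary 1.** Under Assumptions 1 and 2,
$$\kappa_\varepsilon\le m_\varepsilon\le\kappa_\varepsilon+5.$$
The same bounds hold if the law must also meet the tolerance in a fixed number of steps and have the stability property of Claim 3.

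The constant five does not depend on $N$, the degrees, the dimension of the data, the tolerance or the target. Consequently, any lower bound on $m_\varepsilon$ can be established, with a loss of at most five, by looking at equilibria alone.

Claim 2 does not say that $z$ converges. The auxiliary variables may move forever, while for $\varepsilon=0$ the estimates are constant and exact.

Claim 2 also gives robustness. It applies to the last $t^\star$ steps whatever happened before them. By uniform continuity, the excess error tends to zero with the size of the noise and data drift acting during those steps.

The topology enters the design only through the neighborhoods, $g$ and $\omega$. Suppose that $g$ is sound on several strongly connected networks on $\mathcal N$, and that $g_i$ depends on the network only through $[i]$. Taking the maximum of the finitely many functions $\omega$ gives one design that works on all of these networks.

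Lemma 2 relies on Kolmogorov's functions, which are in general not smooth. When an explicit continuous program with $k$ bounded variables is available, it can replace (2). With $T$ adjusted to its length, the same proof gives order $\kappa+k+3$.

## 5. Examples

### 5.1. Scalable Problems

We first drop monotonicity from the optimization problem of [1]. Let $M^\star=\min_iM_{i1}$, and consider
$$\max\Big\{\sum_{i\in\mathcal N}\psi_i(s,M_i)\ :\ 0\le s\le M^\star\Big\}, \tag{8}$$
where the derivatives $\psi_i'$ with respect to $s$ exist and are jointly continuous.

We also consider games with actions $s_i\in[0,1]$ and costs $c_i((s_j)_{j\in[i]},M_i)$. Each $c_i$ is convex in $s_i$, with $\partial c_i/\partial s_i$ jointly continuous.

**Corollary 2.** Let Assumption 1 hold.

- **(a)** Suppose that, for every $M$, exactly one point satisfies the first-order optimality condition of (8). Then a time-invariant law of order $8$ gives every agent the exact maximizer in fixed time, from every initial state.
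- **(b)** Suppose that the game has a unique Nash equilibrium for every $M$. Then a time-invariant law of order $6$ gives every player its exact equilibrium action in fixed time, from every initial state.

*Proof.* In both cases the target has a closed graph and takes values in a compact set, so it is continuous. By Claim 2, it suffices to give $0$-sound laws of orders $3$ and $1$.

For (a), choose $C>\max_i\sup|\psi_i'|$. Take a spanning tree rooted at agent $1$ in which each agent $i$ reads its set of children $K_i$. Put
$$a_i^+=\Pi_{[0,1]}\Big(\frac{\psi_i'(s_i,M_i)+C}{2CN}+\sum_{j\in K_i}a_j\Big),\qquad b_i^+=\min\big(\{M_{i1}\}\cup\{b_j:j\in K_i\}\big).$$
The root uses $s_1^+=\Pi_{[0,b_1]}(s_1+a_1-1/2)$. The other agents copy $s$ along a tree directed away from the root. At an equilibrium, all the $s_i$ coincide, $b_1=M^\star$, and $a_1-1/2=\sum_i\psi_i'/(2CN)$. The root's equation is then the first-order condition.

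For (b), the equilibria of $s_i^+=\Pi_{[0,1]}(s_i-\partial c_i/\partial s_i)$ are exactly the Nash equilibria. ∎

No concavity of (8) and no monotonicity of the game is needed.

### 5.2. Problems That Are Not Scalable

Let $p=1$, and let $d_\circ$ be the arc distance on $\mathbb R/\mathbb Z$. All agents have the same target, either
$$\varphi^{\rm sep}(M)=\min_{i\ne j}|M_i-M_j|\qquad\text{or}\qquad\varphi^{\rm circ}(M)=\min_{s\in\mathbb R/\mathbb Z}\frac1N\sum_id_\circ(s,M_i)^2.$$

**Corollary 3.** Let Assumption 1 hold.

- **(a)** For $\varphi^{\rm sep}$ and $\varepsilon<1/(8N)$, every cut gives $\kappa_\varepsilon\ge\min\{\operatorname{card}\mathcal L,\operatorname{card}\mathcal R\}/\operatorname{card}\partial$.
- **(b)** For $\varphi^{\rm circ}$ and even $N\ge4$, every cut into equal halves gives $\kappa_0\ge(N/2-1)/\operatorname{card}\partial$.

On an undirected path with even $N\ge4$, both problems therefore have $m_0=\Theta(N)$. Every $P$-periodic $0$-convergent law of order $m$ for either problem has $mP\ge(N-2)/4$.

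*Proof.* (a) Let $d=\min\{\operatorname{card}\mathcal L,\operatorname{card}\mathcal R\}$ and $\bar\theta=\theta/|\theta|$. For $1\le k\le d$, give the $k$-th agents of $\mathcal L$ and $\mathcal R$ the data
$$\frac{2k-5/4+\bar\theta_k/8}{N}\qquad\text{and}\qquad\frac{2k-3/4+\bar\theta'_k/8}{N},$$
respectively. Give the remaining agents the numbers $(k-1/2)/N$, for $2d<k\le N$.

The distances within the $d$ pairs lie in $[1/(4N),3/(4N)]$, and all other distances are at least $1/N$. Hence
$$\varphi^{\rm sep}[\theta,\theta']=\frac1{2N}+\frac1{8N}\min_k(\bar\theta'_k-\bar\theta_k).$$
Since $|\bar\theta|=1$, the left side of (7) equals $1/(4N)$. Claim 4 applies.

(b) For $s,M_i\in[0,1]$, we have $d_\circ(s+1/2,M_i)^2=(|s-M_i|-1/2)^2$. Suppose that $\sum_iM_i=N/2$, and let $S_j$ be the sum of the $j$ smallest data. Then
$$-\sum_i|s-M_i|=\min_{0\le j\le N}\big[(N-2j)(s-1/2)+2S_j-j\big].$$
Expand the squares and minimize over $s$ for each $j$. The minimizer is $s=j/N$, and we obtain
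$$N\varphi^{\rm circ}(M)=\sum_i(M_i-1/2)^2+\min_{0\le j\le N}\big(2S_j-j^2/N\big). \tag{9}$$

Let $n=N/2$ and $\theta\in\mathbb S^{n-2}$, and put $\theta_0=\theta_n=0$. Give the $k$-th agent of $\mathcal L$ the datum $(k-1/2)/n+\delta(\theta_k-\theta_{k-1})$, with $\delta>0$ small. Do the same in $\mathcal R$ with $\theta'$. These data sum to $N/2$.

In (9), the term with $j=2k$ equals $2\delta(\theta_k+\theta'_k)$. The terms with odd $j$ equal $1/N+O(\delta)$, so they exceed the term with $j=0$. Hence
$$N\varphi^{\rm circ}[\theta,\theta']=q(\theta)+q(\theta')+2\delta\min_{0\le k\le n}(\theta_k+\theta'_k)$$
for some function $q$. It follows that
$$\varphi^{\rm circ}[\theta,\theta]-\varphi^{\rm circ}[\theta,-\theta]+\varphi^{\rm circ}[-\theta,-\theta]-\varphi^{\rm circ}[-\theta,\theta]=\frac{4\delta}N\big(\min_k\theta_k-\max_k\theta_k\big)<0,$$
where $k$ ranges over $0,\dots,n$. So (7) holds with $\varepsilon=0$ and $d=n-1$.

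The middle cut of a path has $\operatorname{card}\partial=2$. The last statements follow from (1), Corollary 1 and Claim 1. ∎

For these two problems, no design with a bounded number of bounded variables, continuous updates and excitation of bounded period is exact and global on paths of all lengths. By Claim 5, the restriction on the period cannot be dropped.

## 6. Concluding Remarks

For continuous laws with bounded variables on a fixed strongly connected network, the compromise raised in [1] is governed by the static quantity $\kappa_\varepsilon$. Once the equilibria are correct, five more variables per agent provide globality, uniformity, stability and finite-time convergence together. When $\kappa_\varepsilon$ is large, a periodic design must pay for it in memory or in the length of its period.

The settling time $t^\star$ has a large constant, which we have not tried to reduce. We do not know the smallest number that can replace five. The present results also leave open the cases of unbounded variables and of anonymous agents that do not know $N$.

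## 7. Proof of Theorem 1

### 7.1. Proof of Claim 1

Let $f$ be $P$-periodic and $\varepsilon$-convergent. Give agent $i$ the variables $x_i^{(0)},\dots,x_i^{(P-1)}\in[0,1]^m$, and update them by
$$\big(x_i^{(s+1\bmod P)}\big)^+=f_i\big(s,(x_j^{(s)})_{j\in[i]},M_i\big),\qquad s=0,\dots,P-1.$$
This is a time-invariant law of order $mP$. Each of its equilibria is a $P$-periodic solution of $f$. Along such a solution, $\operatorname{dist}(y_i^t,I_i(M))$ is periodic and tends to zero, so it vanishes. The new law is therefore $\varepsilon$-sound.

### 7.2. Proof of Claim 2

**Step 1: (3)–(6) is a law.** Each update uses only $M_i$ and the variables of the agents in $[i]$. By Lemma 1(b), $z_i^+\in[0,1]^\kappa$ and $|e|\le1$. Thus $v_i^+$, $\rho_i^+$ and $w_i^+$ stay in their ranges. The number $\tilde y_i$ lies between $y_i$ and $z_{i1}$, and $y_i^+$ lies between $\tilde y_i$ and $\hat u_{i2}$. Hence $y_i^+\in[0,1]$.

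The quantities $z_i^+$, $v_i^+$, $\sigma_i$ and $\tilde y_i$ are continuous. To check $(\rho_i^+,w_i^+)$ at a given point, note that $|w_i^+|\le\rho_i^+\le\mu(v_i^+)$ everywhere. This gives continuity if $\mu(v_i^+)=0$ at the point. Otherwise $n_i^+$ is locally constant, and there are three cases.

- If $n_i^+=0$, then locally $\rho_i^+=\mu(v_i^+)$ and $w_i^+=0$.
- If $n_i^+\ge1$ and $\sigma_j=0$ for some $j\in[i]$, then locally $|w_i^+|\le\rho_i^+\le\sigma_j$.
- If $n_i^+\ge1$ and $\sigma_j>0$ for all $j\in[i]$, then locally each $n_j$ is constant and each $\hat u_j$ is continuous.

Continuity follows in each case.

Finally, $|y_i^+-\tilde y_i|\le2\omega(4\sigma_i)$, so $y_i^+$ is continuous where $\sigma_i=0$. Where $\sigma_i>0$, the index $n_i$ is locally constant and $\hat u_i$ is continuous, so $y_i^+$ is continuous there too.

From now on, fix $M$ and a solution. By time invariance, we take $t_0=0$.

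**Step 2: a positive weight implies a correct program state.** We show by induction on $n\in\{0,\dots,T-1\}$ that
$$t\ge n+1,\quad n_i^t=n,\quad\rho_i^t>0\qquad\Longrightarrow\qquad\hat u_i^t=u_i(n). \tag{10}$$
For $n=0$, (5) gives $w_i^t=0$, as required. For $n\ge1$, (4) and $\rho_i^t>0$ imply $n_j^{t-1}=n-1$ and $\rho_j^{t-1}>0$ for all $j\in[i]$. By induction, $\hat u_j^{t-1}=u_j(n-1)$. Equations (5) and (2) then give (10).

**Step 3: the error does not increase.** Let $d_i^t=\operatorname{dist}(y_i^t,I_i(M))$ and $t\ge2W$. By Lemmas 3(a) and 1(c), the interval $J_i^t$ meets $I_i(M)$. The point $\tilde y_i^t$ belongs to $J_i^t$, and it lies between $y_i^t$ and any point of $J_i^t\cap I_i(M)$. Hence
$$\operatorname{dist}(\tilde y_i^t,I_i(M))\le\min\{d_i^t,\,2\omega(v_i^t)\}.$$
If $\Delta_i^t>0$, then $n_i^t=T-1$ and $\rho_i^t>0$. Since $2W\ge T$, (10) gives $\hat u_{i2}^t=\varphi_i(M)$. In this case, (6) either reaches $\varphi_i(M)$ or moves toward it by $\Delta_i^t$. In all cases,
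$$d_i^{t+1}\le\max\Big\{0,\ \min\{d_i^t,\,2\omega(v_i^t)\}-\Delta_i^t\Big\}\qquad\forall t\ge2W. \tag{11}$$
It remains to find a time $t\in[2W,4W-1]$ at which
$$\Delta_i^t\ge2\omega(v_i^t)\qquad\forall i\in\mathcal N. \tag{12}$$

**Step 4: the program is completed.** By Lemma 3(b), there are $L$ consecutive quiet steps $s,\dots,s+L-1$ in $[2W,4W]$. If $V^s=0$, then (12) holds at $t=s$. Assume that $V^s>0$.

Quietness gives $V^{s+k}=\lambda^kV^s$ for $0\le k\le L$. On the other hand, (3) gives $v_i^{s+k}\ge\lambda^k\max_{j\in[i]^k}v_j^s$. By Assumption 1,
$$v_i^{s+k}=\lambda^kV^s\qquad\forall i\in\mathcal N,\quad N-1\le k\le L.$$
On this range all agents have the same value of $\tau$, and it grows by $1+1/(8T)$ per step.

At one of the first $8T$ times of the range, the fractional part of $\tau$ lies in $[1/4,\,1/4+1/(8T))$. For $2T$ consecutive times starting there, it stays in $[1/4,3/4]$. During these times, $\lfloor\tau\rfloor$ grows by exactly one per step, and $\mu(V^t)\ge V^t/4$. Among them, we can thus find times $t_1,\dots,t_1+T-1$ with
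$$n_i^{t_1+k}=k\qquad\forall i\in\mathcal N,\quad0\le k\le T-1.$$

The first case of (4) gives $\sigma_i^{t_1}\ge V^{t_1}/4$. The second case applies at the next $T-1$ updates. Since $V^t$ is decreasing here, induction gives $\sigma_i^{t_1+k}\ge V^{t_1+k}/4$ for $0\le k\le T-1$. At $t=t_1+T-1$, therefore,
$$\Delta_i^t=2\omega(4\sigma_i^t)\ge2\omega(v_i^t).$$
Moreover, $t\le s+N+10T-3\le4W-1$. This proves (12), and (11) gives $d_i^t=0$ for all $t\ge4W$.

### 7.3. Proof of Claim 3

We use the standard limit-set argument; compare [1, Theorem 1, Claim 4]. Fix $M$, and let $F$ be the map (3)–(6) on its state cube $X$. The sets $F^t(X)$ are compact, non-empty and decreasing. Their intersection $\mathcal A$ is thus compact and non-empty, and $F(\mathcal A)\subset\mathcal A$.

By compactness, for every $\delta>0$ there is $t_\delta$ such that $F^t(X)$ lies within $\delta$ of $\mathcal A$ for all $t\ge t_\delta$. This is global uniform attractiveness. Stability follows because the finitely many maps $F^t$ with $t<t_\delta$ are uniformly continuous and send $\mathcal A$ into itself. Finally, $\mathcal A\subset F^{t^\star}(X)$, so $y_i\in I_i(M)$ on $\mathcal A$ by Claim 2.

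### 7.4. Proof of Claim 4

Equilibria need not be unique or depend continuously on the data, so the Borsuk–Ulam theorem does not apply to them directly. We use the following variant. Set-valued versions of that theorem are classical [18]; Appendix D derives the one we need from the usual statement.

**Lemma 4.** Let $G:\mathbb S^{d-1}\times[0,1]^n\to[0,1]^n$ and $\pi:[0,1]^n\to\mathbb R^{d-1}$ be continuous. Then there are $\theta$, $z$ and $z'$ such that
$$G(\theta,z)=z,\qquad G(-\theta,z')=z',\qquad\pi(z)=\pi(z').$$

Suppose that $g$ is $\varepsilon$-sound of order $\kappa$, with $\kappa\operatorname{card}\partial\le d-1$. Take $G(\theta,z)=g(z,(M_{\mathcal L}(\theta),M_{\mathcal R}(\theta)))$, and let $\pi$ list the variables of the agents in $\partial$, padded with zeros. Lemma 4 gives equilibria $z$ and $z'$, for the parameters $\theta$ and $-\theta$, that agree on $\partial$.

Consider the state $(z_{\mathcal L},z'_{\mathcal R})$ with data $(M_{\mathcal L}(\theta),M_{\mathcal R}(-\theta))$. Each agent of $\mathcal L$ has the same datum and reads the same values as in $z$. The same is true of each agent of $\mathcal R$ and $z'$. This state is therefore an equilibrium.

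For $i\in\mathcal L$, soundness places $z_{i1}$ within $\varepsilon$ of both $\varphi_i[\theta,\theta]$ and $\varphi_i[\theta,-\theta]$. Exchanging $z$ and $z'$ places $z'_{i1}$ within $\varepsilon$ of both $\varphi_i[-\theta,-\theta]$ and $\varphi_i[-\theta,\theta]$. This contradicts (7).

### 7.5. Proof of Claim 5

Agent $i$ stores $(y_i,u_i)\in[0,1]\times[0,1]^2$. Let $n=t\bmod T$. If $n=0$, the agent sets $y_i^+=u_{i2}$ and $u_i^+=0$. Otherwise it keeps $y_i$ and updates $u_i$ by $A_i^n$.

The first reset occurs at a time $t_1\le t_0+T-1$. By Lemma 2, every later reset assigns $\varphi_i(M)$ to $y_i$. Hence $y_i^t=\varphi_i(M)$ for all $t\ge t_1+T+1$. ∎

## Appendix A. Proof of Lemma 1

Fix a component $(i,\ell)$. In the cube on which $g_i$ is defined, consider the closed sets
$$S^+=\{g_{i\ell}\ge z_{i\ell}\},\qquad S^-=\{g_{i\ell}\le z_{i\ell}\}.$$
They cover the cube and contain the faces $z_{i\ell}=0$ and $z_{i\ell}=1$, respectively. Define
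$$e_{i\ell}=\operatorname{dist}(\cdot,S^-)-\operatorname{dist}(\cdot,S^+).$$
The inclusion of the faces gives (b).

The function $e_{i\ell}$ vanishes exactly on $S^+\cap S^-$, and it is $1$-Lipschitz on each of $S^+$ and $S^-$. A segment from one set to the other meets their intersection, so $e_{i\ell}$ is $1$-Lipschitz on the whole cube. This gives (a).

Let $\omega_0(v)$ be the supremum of $\operatorname{dist}(z_{i1},I_i(M))$ over all $i$ and all $(z,M)$ with $|e(z,M)|\le17v$. This set is non-empty by Brouwer's theorem. The function $\omega_0$ is bounded and non-decreasing, and $\omega_0(0)=0$ by soundness. By compactness and Assumption 2, $\omega_0(v)\to0$ as $v\to0$. The function
$$\omega(v)=\int_1^2\omega_0(sv)\,ds$$
is then continuous and non-decreasing, with $\omega_0(v)\le\omega(v)\le\omega_0(2v)$. This gives (c). ∎

## Appendix B. Proof of Lemma 2

Kolmogorov's theorem [15] states the following. For $D\ge2$, there are continuous functions $k_{q\ell}:[0,1]\to\mathbb R$ such that every continuous function on $[0,1]^D$ has the form
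$$\sum_{q=1}^{2D+1}\chi_q\Big(\sum_{\ell=1}^Dk_{q\ell}(s_\ell)\Big)$$
for suitable continuous $\chi_q:\mathbb R\to\mathbb R$.

Take $D=pN$ and $Q=2pN+1$, and group the inner terms by agent. After affine rescalings,
$$\varphi_i(M)=\alpha_i+\alpha\sum_{q=1}^Q\chi_{iq}\Big(\sum_{j=1}^N\eta_{qj}(M_j)\Big).$$
Here $\alpha_i$ and $\alpha$ are constants, and $\eta_{qj}:[0,1]^p\to[0,1/N]$ and $\chi_{iq}:[0,1]\to[0,1/Q]$ are continuous.

Write $u_i=(a_i,b_i)$, initially zero. For each $q=1,\dots,Q$, do the following.

1. For $j=1,\dots,N$ in turn, agent $j$ adds $\eta_{qj}(M_j)$ to $a_j$ in one step. All agents then perform $N-1$ steps of $a_i^+=\max_{k\in[i]}a_k$.
2. In one step, every agent adds $\chi_{iq}(a_i)$ to $b_i$ and resets $a_i$ to zero.

Since $\eta_{qj}\ge0$, Assumption 1 implies that item 1 ends with $a_i=\sum_j\eta_{qj}(M_j)$ for all $i$. After the $Q$ rounds, one last step replaces $b_i$ by $\alpha_i+\alpha b_i=\varphi_i(M)$. The total number of steps is $Q(N^2+1)+1=T-1$.

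Compose each instruction with $\Pi_{[0,1]^2}$ to obtain the maps $A_i^n$. The projection has no effect along the run that starts from zero. ∎

## Appendix C. Proof of Lemma 3

Shift time so that $t=0$. Write $e^s=e(z^s,M)$ and $r=|e^0|\le1$. If $r=0$, then $z$ is constant and $H^s=0$ for all $s\ge0$, so both claims hold. Assume $r>0$, and choose $j_0\in\mathbb N$ with $r/2<2^{-j_0}\le r$.

By Lemma 1(a), $|e^{s+1}-e^s|\le\gamma|e^s|$. Since $2W\gamma=1/64$,
$$|e^s-e^0|\le\big((1+\gamma)^s-1\big)r\le r/32,\qquad0\le s\le2W. \tag{13}$$
We index the $\kappa N$ components of $z$ and $e$ by $k$.

*A large pulse occurs.* Take $k$ with $|e_k^0|=r$. By (13), the increments of $z_k$ have constant sign and size between $\gamma r/2$ and $2\gamma r$. In $W$ steps, $z_k$ travels at least $r/256\ge2^{-j_0-8}$. At some time $s_0\in[0,W]$ it is therefore within $\gamma r$ of $2^{-j_0-8}\mathbb Z$. The term $j=j_0$ in the definition of $\beta$ gives
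$$H^{s_0}\ge r/2-32W\gamma r=r/4. \tag{14}$$

Since $2W-s_0-1\ge N-1$, this pulse reaches every agent by time $2W$. Thus $v_i^{2W}\ge\lambda^{2W}r/4=r/16$. By (13), $|e^{2W}|\le33r/32\le17v_i^{2W}$. This proves (a).

*Large pulses are rare.* Fix any component $k$, and suppose that
$$\beta(z_k^s,e_k^s)>r/8 \tag{15}$$
for some $s\in[0,2W]$. Then $|e_k^s|>r/8$. By (13), $e_k$ has constant sign and magnitude above $r/16$ on the whole window. Hence $z_k$ is monotone there, with increments of size greater than $\gamma r/16$.

Whenever (15) holds, there is $j$ such that
$$2^{-j}>r/8\qquad\text{and}\qquad32W\operatorname{dist}(z_k^s,2^{-j-8}\mathbb Z)<r.$$
The first inequality gives $j\le j_0+2$. The second then places $z_k^s$ within $4\gamma r$ of the grid $2^{-j_0-10}\mathbb Z$, whose mesh exceeds $r/2048$.

During the window, $z_k$ travels at most $4W\gamma r=r/32$. The grid points that it approaches within $4\gamma r$ lie in an interval of length at most $r/32+8\gamma r\le r/16$, so there are at most $129$ of them. By the lower bound on the increments, $z_k$ is within $4\gamma r$ of each one at most $129$ times.

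Since $129^2<2^{15}$, summing over $k$ shows that fewer than $2^{15}\kappa N$ steps of $[0,2W]$ have $H^s>r/8$.

*A quiet block exists.* Divide $\{s_0+1,\dots,s_0+W\}$ into $2^{15}\kappa N$ blocks of $L$ consecutive steps. In at least one block, $H^s\le r/8$ throughout. By (14), every step $s$ of that block also satisfies
$$\lambda V^s\ge\lambda^{s-s_0}r/4\ge\lambda^Wr/4=r/8.$$
All its steps are quiet, which proves (b). ∎

## Appendix D. Proof of Lemma 4

Extend $G$ and $\pi$ to $z\in\mathbb R^n$ by composing them with $\Pi_{[0,1]^n}$. For $\theta\in\mathbb S^{d-1}$ and $\xi=(u,Z)\in\mathbb R^n\times\mathbb R^{n\times d}\cong\mathbb R^k$, put
$$z=Z\theta+u,\qquad z'=Z\theta-u.$$
Define
$$\Phi(\theta,\xi)=\Big(\frac{G(\theta,z)-G(-\theta,z')}2,\ \frac{G(\theta,z)+G(-\theta,z')}2\,\theta^\top\Big),\qquad\Psi(\theta,\xi)=\pi(z)-\pi(z').$$
Both maps are continuous and bounded. Replacing $(\theta,\xi)$ by $(-\theta,-\xi)$ exchanges $z$ and $z'$, so both maps are odd.

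On the unit sphere of $\mathbb R^d\times\mathbb R^k$, define
$$\Lambda(\vartheta,\zeta)=\big(\zeta-\|\vartheta\|\Phi(\theta,\xi),\ \|\vartheta\|\Psi(\theta,\xi)\big),\qquad\theta=\frac{\vartheta}{\|\vartheta\|},\quad\xi=\frac{\zeta}{\|\vartheta\|},$$
for $\vartheta\ne0$, and set $\Lambda(0,\zeta)=(\zeta,0)$. Because $\Phi$ and $\Psi$ are bounded, $\Lambda$ is a continuous odd map from $\mathbb S^{d+k-1}$ to $\mathbb R^{d+k-1}$. By the Borsuk–Ulam theorem [17], every such map has a zero.

At a zero we have $\vartheta\ne0$, and hence $\xi=\Phi(\theta,\xi)$ and $\pi(z)=\pi(z')$. Since $\theta^\top\theta=1$, the first equation gives
$$z=Z\theta+u=G(\theta,z),\qquad z'=Z\theta-u=G(-\theta,z').$$
In particular, both points belong to $[0,1]^n$. ∎
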